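# Condensation of Implied Losses for Forward Performance Processes under Multiple Default Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward exponential utility of Chong, Dumitrescu, Liang and Ng is built from discounted backward stochastic differential equations (BSDEs) in which every default carries a loss. This article asks which losses the optimal strategy hedges against as the discount rate vanishes. We use a factor model whose coefficients depend on the most recent loss, with a nondegenerate dissipative factor, nonexpansive factor jumps, price jumps determined by the loss, and compact portfolio constraints. We assume that a single loss $l^*$, of probability zero, leaves the poorest long-run investment opportunities. For finitely many defaults, under either of two conditions on the loss law near $l^*$, the default kernel implied by the strategy converges to a measure with an atom at $l^*$. If the number of defaults is first sent to infinity, the limit is described by the unique solution of an ergodic system with a singular term, and the atom survives exactly when the default rate is below a critical value. This value is positive if and only if an explicit integral is finite. Below it, and only there, the limit of the forward utilities fails to be a forward utility. Above it, no atom forms when the number of remaining defaults is of the order of the inverse discount rate, and we compute the growth rate on that scale.

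## 1 Introduction

A default is described by when it occurs and by how much is lost. The loss can matter long after the event, because it may change the dynamics of the surviving assets. Jiao, Kharroubi and Pham [14] allowed for this in the classical investment problem by indexing a recursive family of BSDEs by past default times and losses. Chong, Dumitrescu, Liang and Ng [5] carried this structure over to the forward preferences of Musiela and Zariphopoulou [17]. Their forward exponential utility uses infinite-horizon BSDEs with a discount rate $\rho>0$. Following Liang and Zariphopoulou [16], they let $\rho\to0$ to reach ergodic BSDEs.

The optimal strategy in [5] weights the next loss by a reference law, tilted by the exponential of the jump of the BSDE solution. We call the tilted measure the *implied default kernel*, and we ask which losses it charges as $\rho\to0$.

We study this question in the factor model of Assumption 2.1. Defaults have rate $\zeta$, losses have law $\nu$, and the coefficients depend on the most recent loss $l$ but not on the number of past defaults. Let $\lambda(l)$ be the risk-sensitive growth rate of the market left by $l$ when no further default occurs. We assume that $\lambda$ has a unique maximizer $l^*$ and that $\nu(\{l^*\})=0$, and we put
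$$\lambda^*=\lambda(l^*),\qquad I=\int\frac{\nu(dl)}{\lambda^*-\lambda(l)}\in(0,\infty].$$

The article has two parts. In the first, the number $k$ of remaining defaults is fixed (Theorem 3.1). If $k=1$ or $I=\infty$, the implied kernel collapses onto $l^*$. The investor then hedges against one loss only. This loss has probability zero, and its identity does not depend on the price jumps. Under a polynomial condition on $\nu$ that makes $I$ finite, the limit is an atom at $l^*$ plus a density, and we determine both.

In the second part the number of defaults tends to infinity, and there are three contributions. First, letting $k\to\infty$ and then $\rho\to0$, we prove convergence to the unique solution of a relaxed ergodic system. There is a critical rate $\zeta_c$, comparable to $1/I$, such that the atom is present exactly when $\zeta<\zeta_c$ (Theorem 4.1). Second, the ergodic BSDEs have a stationary solution with bounded gradient, and the limit of the forward utilities is a forward utility, exactly when $\zeta\ge\zeta_c$ (Theorem 4.2). Third, we study joint limits (Theorem 4.3). For $\zeta<\zeta_c$, under the polynomial condition, the relative speed of $k$ and $\rho$ is irrelevant. For $\zeta>\zeta_c$, the limits do not commute, and we compute the growth rate as a function of $\rho k$.

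For finitely many irreducibly coupled regimes, ergodic systems were solved by Hu, Liang and Tang [11]; see also [2, 3]. Our results show that solvability can fail for a continuum of regimes, even with a constant coupling kernel. Terai [19] treats the vanishing discount problem for a continuum of first-order equations with linear coupling. In risk-sensitive control on general state spaces, the vanishing discount method may give only an optimality inequality [13]. Here we identify the defect in that inequality exactly.

The mechanism behind the atom comes from population genetics. With no factor and no price jumps, our limit equation is the eigenproblem of Kingman's house-of-cards model [15], whose threshold $\zeta I=1$ is classical. Singular eigenmeasures of linear nonlocal operators were studied by Bürger and Bomze [4], Coville [7] and Griette [10]. Cloez and Gabriel [6] proved concentration in Cesàro mean for the house-of-cards dynamics. To our knowledge, condensation has not been established for a Bellman system, or as a vanishing discount limit.

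Two difficulties separate our setting from those works. The minimization over portfolios makes the equation nonlinear, so that explicit formulas and the Fredholm alternative are unavailable. In addition, the factor is unbounded, and the implied default rate degenerates near $l^*$. We address them with a two-sided estimate that is uniform in $\rho$, $k$ and $l$ (Lemma 2.2), and with a comparison principle that survives the degeneracy (Proposition C.1).

Section 2 sets up the model. Sections 3 and 4 contain the two parts, and Section 5 concludes. The proofs are in the appendices.

## 2 Model Formulation

### 2.1 Market Model

Let $E$ be a compact metric space of losses, and let $\nu$ be a probability measure on $E$ with full support. The default times $T_1<T_2<\cdots$ form a Poisson process of rate $\zeta>0$. The losses $L_1,L_2,\dots$ are i.i.d. with law $\nu$. The times, the losses and a $d$-dimensional Brownian motion $W$ are independent.

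The market with $m\le\infty$ defaults keeps the first $m$ of them. Let $n_t$ count the defaults up to time $t$, and set $\ell_t=L_{n_t}$, where $L_0=l_0$ is fixed. A strategy is a predictable process $\pi$ with values in $\Pi\subset\mathbb R^N$. Between defaults, the factor and the wealth satisfy
$$d\Phi_t=g(\Phi_t,\ell_t)\,dt+\kappa\,dW_t,\qquad dX^\pi_t=\pi_t\cdot\big(\mu(\Phi_t,\ell_t)\,dt+\sigma(\Phi_t,\ell_t)\,dW_t\big),$$
with deterministic initial values. At $T_n$, the factor moves to $\Gamma_{L_n}\Phi_{T_n-}$ and the wealth jumps by $\pi_{T_n}\cdot\beta(L_n)$.

**Assumption 2.1.**

1. The matrix $\kappa$ is invertible. The drift is $g(\phi,l)=g_0(\phi)+g_1(\phi,l)$, where $g_0$ is Lipschitz and $(g_0(\phi)-g_0(\phi'))\cdot(\phi-\phi')\le-C_g|\phi-\phi'|^2$ for some $C_g>0$.
2. The functions $g_1,\mu,\sigma$ are bounded, continuous, and Lipschitz in $\phi$ uniformly in $l$. The matrix $\sigma$ has rank $N$.
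3. The function $\beta:E\to(-1,\infty)^N$ is continuous. The map $(\phi,l)\mapsto\Gamma_l\phi-\phi$ is bounded and continuous, and each $\Gamma_l:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz.
4. The set $\Pi$ is compact and convex, and contains $0$.

This assumption holds throughout. It places no lower bound on $C_g>0$. Generic constants $C$ do not depend on $\rho,k,l,\phi,\pi$, and $\asymp$ denotes two-sided bounds with such constants.

### 2.2 Recursive Infinite Horizon BSDEs

Fix the risk aversion $\gamma>0$ and $m<\infty$. With past default times and losses suppressed, the BSDEs of [5, Section 4] read
$$dY^n_t=\Big(\rho Y^n_t-\min_{\pi\in\Pi}\Big\{\frac\gamma2|Z^n_t-\sigma^\top\pi|^2-\pi\cdot\mu+\mathbf 1_{\{n<m\}}\frac\zeta\gamma\int_E e^{\gamma(Y^{n+1}_t(t,l')-Y^n_t-\pi\cdot\beta(l'))}\nu(dl')\Big\}\Big)dt+Z^n_t\cdot dW_t.\tag{2.1}$$
The normalization in [5] is $\zeta=1$, to which any $\zeta$ is reduced by changing the unit of time.

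Put $b^\pi=g_1-\gamma\kappa\sigma^\top\pi$ and $c^\pi=\frac{\gamma^2}2|\sigma^\top\pi|^2-\gamma\pi\cdot\mu$, and define
$$\mathcal L_0=\tfrac12\operatorname{tr}(\kappa\kappa^\top D^2)+g_0\cdot\nabla,\qquad A^{l,\pi}=\mathcal L_0+b^\pi(\cdot,l)\cdot\nabla+c^\pi(\cdot,l),$$
$$J^\pi u(\phi)=\zeta\int_Ee^{-\gamma\pi\cdot\beta(l')}u(\Gamma_{l'}\phi,l')\,\nu(dl'),\qquad\langle u\rangle=\int_Eu(0,l)\,\nu(dl).$$
The substitution $\gamma Y^n_t=\log u^\rho_{m-n}(\Phi^n_t,l_n)$, where $\Phi^n$ is the factor after $n$ defaults, leads to
$$\rho\,u_k^\rho\log u_k^\rho=\min_{\pi\in\Pi}\big\{A^{l,\pi}u_k^\rho+J^\pi u_{k-1}^\rho\big\},\qquad u_{-1}^\rho=0.\tag{2.2}$$
Here $k$ is the number of remaining defaults. We allow $k=\infty$, with $\infty-1=\infty$. A function $u$ on $\mathbb R^d$ is called *regular* if it is positive and $C^2$, and $\nabla\log u$ is bounded.

**Proposition 2.1.** *System (2.2) has solutions $u^\rho_k$, $0\le k\le\infty$, which are continuous in $(\phi,l)$ and regular in $\phi$, with $u^\rho_k\uparrow u^\rho_\infty$. They satisfy*
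$$|\rho\log u_k^\rho|\le C,\qquad|\nabla\log u_k^\rho|\le K,\qquad J^\pi u^\rho_{k-1}\le Cu^\rho_k,$$
*where $K$ does not depend on $\rho,k,l$ or $\zeta$.*

*Proof.* See Appendix A.2. ∎

By Itô's formula, these functions give the bounded solution of (2.1), which is unique by [5, Theorem 4.1]. For $k\ge1$, the **implied default kernel** is
$$Q_k^\rho(\phi,l;dl')=\zeta\,\frac{u^\rho_{k-1}(\Gamma_{l'}\phi,l')}{u_k^\rho(\phi,l)}\,\nu(dl').\tag{2.3}$$
The optimal strategy and the forward utility of [5, Theorem 4.2] are
$$\pi^\rho_k(\phi,l)=\mathop{\arg\min}_{\pi\in\Pi}\Big\{b^\pi\cdot\nabla\log u_k^\rho+c^\pi+\int_Ee^{-\gamma\pi\cdot\beta(l')}Q^\rho_k(\phi,l;dl')\Big\},\tag{2.4}$$
$$U^{m,\rho}_t(x)=-\exp\Big(-\gamma x+\zeta(t\wedge T_m)-\int_0^t\rho\log u^\rho_{m-n_s}(\Phi_s,\ell_s)\,ds\Big)\frac{u^\rho_{m-n_t}(\Phi_t,\ell_t)}{u^\rho_m(\Phi_0,l_0)}.\tag{2.5}$$

*Remark 2.1.* The conditional density of the defaults does not appear in (2.1). Our results on $u_k^\rho$, $Q_k^\rho$ and $\pi_k^\rho$ therefore hold for every density admitted in [5], with $\zeta\nu$ as the reference kernel. The Poisson law is used only in (2.5) and Theorem 4.2(ii).

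### 2.3 Post-Default Growth Rates

The following default-free ergodic problem is of a well-known type; see [8, 16].

**Lemma 2.1.** *For each $l\in E$, there are a unique number $\lambda(l)$ and a unique regular function $\psi_l$ with $\psi_l(0)=1$ and $\lambda(l)\psi_l=\min_\pi A^{l,\pi}\psi_l$. The function $\lambda$ is continuous, $|\nabla\log\psi_l|\le K$, and*
$$|\log u_0^\rho(0,l)-\lambda(l)/\rho|\le C.\tag{2.6}$$

**Lemma 2.2.** *There is $C_1$, independent of $\rho,k,l$ and $\zeta$, such that for $1\le k\le\infty$,*
$$C_1^{-1}\zeta\langle u^\rho_{k-1}\rangle\le\rho\,u^\rho_k(0,l)\log\frac{u^\rho_k(0,l)}{u^\rho_0(0,l)}\le C_1\zeta\langle u^\rho_{k-1}\rangle.\tag{2.7}$$

*Proofs.* See Appendices A.3 and A.4. ∎

A larger value of $\lambda(l)$ means poorer long-run investment opportunities. In Sections 3 and 4 we always impose the following.

**Assumption 2.2.** The function $\lambda$ has a unique maximizer $l^*$, and $\nu(\{l^*\})=0$.

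We write $E'=E\setminus\{l^*\}$, $\psi_*=\psi_{l^*}$ and $\Lambda^\rho_k=\rho\log\langle u_k^\rho\rangle$.

## 3 Finitely Many Defaults

For a function $u\ge0$ on $\mathbb R^d\times E'$ and a number $a\ge0$, put
$$\mathsf m[u,a](\phi;dl')=u(\Gamma_{l'}\phi,l')\,\nu(dl')+a\,\psi_*(\Gamma_{l^*}\phi)\,\delta_{l^*}(dl'),$$
$$J^\pi[u,a](\phi)=\zeta\int_Ee^{-\gamma\pi\cdot\beta(l')}\,\mathsf m[u,a](\phi;dl').$$

**Definition 3.1.** We write $u_i\rightharpoonup(u,a)$ if:

- $u_i(\cdot,l)\to u(\cdot,l)$ in $C^2_{\rm loc}$ for every $l\in E'$;
- $\mathsf m[u_i,0](\phi;\cdot)\to\mathsf m[u,a](\phi;\cdot)$ weakly for every $\phi$;
- $\langle u_i\rangle\to\langle u\rangle+a$.

The limits below are described by the recursion
$$\bar u_0=0,\qquad\lambda^*\bar u_k=\min_{\pi\in\Pi}\big\{A^{l,\pi}\bar u_k+J^\pi[\bar u_{k-1},1]\big\}\quad\text{on }\mathbb R^d\times E'.\tag{3.1}$$
Some statements use the following condition, which implies $I<\infty$.

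**Assumption 3.1.** There are $\alpha'\ge\alpha>1$ such that $\varepsilon^{\alpha'}\le\nu(\lambda^*-\lambda\le\varepsilon)\le\varepsilon^\alpha$ for all small $\varepsilon>0$.

**Theorem 3.1.** *Fix $1\le k<\infty$, $\phi\in\mathbb R^d$ and $l\in E'$, and let $\rho\to0$. Then $\Lambda_k^\rho\to\lambda^*$, and the following hold.*

*(i) If $k=1$ or $I=\infty$, then, weakly,*
$$Q_k^\rho(\phi,l;\cdot)\to\zeta\,\frac{\psi_*(\Gamma_{l^*}\phi)}{\bar u_1(\phi,l)}\,\delta_{l^*}.$$

*(ii) Under Assumption 3.1, $u_k^\rho/\langle u_0^\rho\rangle\rightharpoonup(\bar u_k,1)$ and, weakly,*
$$Q_k^\rho(\phi,l;\cdot)\to\zeta\,\frac{\mathsf m[\bar u_{k-1},1](\phi;\cdot)}{\bar u_k(\phi,l)}.$$

*The functions $\bar u_j(\cdot,l)$, $j\ge1$, that occur here exist and are the unique regular solutions of (3.1). The strategy $\pi_k^\rho(\phi,l)$ converges to the minimizer in (2.4) formed with the limiting kernel and with $\bar u_1$ in case (i), or $\bar u_k$ in case (ii).*

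*Proof.* See Appendix B.2. ∎

In case (ii), the probability measure $u_k^\rho(0,l)\nu(dl)/\langle u_k^\rho\rangle$ develops an atom of mass
$$a_k=\frac1{1+\langle\bar u_k\rangle}.$$
The next section decides whether this mass survives as $k\to\infty$.

## 4 Ergodic BSDEs and the Critical Default Rate

### 4.1 The Relaxed Ergodic System

**Definition 4.1.** A *relaxed solution* is a triple $(\Lambda,u,a)$, with $\Lambda\in\mathbb R$ and $a\ge0$, such that $u:\mathbb R^d\times E'\to(0,\infty)$ is Borel and $C^2$ in $\phi$, the gradient $\nabla\log u$ is bounded on $\mathbb R^d\times E'$, and
$$\Lambda u=\min_{\pi\in\Pi}\big\{A^{l,\pi}u+J^\pi[u,a]\big\},\qquad\langle u\rangle+a=1,\qquad a(\Lambda-\lambda^*)=0.\tag{4.1}$$

**Theorem 4.1.** *(i) For every $\zeta>0$ there is exactly one relaxed solution $(\Lambda(\zeta),u,a(\zeta))$. As $\rho\to0$,*
$$\Lambda^\rho_\infty\to\Lambda,\qquad u^\rho_\infty/\langle u^\rho_\infty\rangle\rightharpoonup(u,a).$$
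*On $\mathbb R^d\times E'$, the kernels $Q^\rho_\infty$ converge weakly to $\zeta\,\mathsf m[u,a]/u$, and $\pi^\rho_\infty$ converges to the minimizer in (4.1).*

*(ii) There is $\zeta_c\in[0,\infty)$, with $C_1^{-1}/I\le\zeta_c\le C_1/I$, such that*
$$a(\zeta)>0\iff\zeta<\zeta_c,\qquad\qquad\Lambda(\zeta)=\lambda^*\iff\zeta\le\zeta_c.$$
*In particular, $\zeta_c>0$ if and only if $I<\infty$. The function $\Lambda$ is continuous, is strictly increasing on $(\zeta_c,\infty)$, and tends to $\lambda^*$ as $\zeta\downarrow\zeta_c$.*

*Proof.* See Appendix C.2. ∎

### 4.2 The Limit of the Forward Performance Processes

Replacing $\rho Y^n$ by a constant $\varrho$ in (2.1), with $m=\infty$, gives a system of ergodic BSDEs. By a *stationary solution* we mean one of the form $Y^n_t=y(\Phi^n_t,l_n)$, with the same Borel function $y$ for all $n$. We require that $y$ is $C^2$ in $\phi$ with uniformly bounded gradient, and that $u=e^{\gamma y}$ satisfies $\gamma\varrho\,u=\min_\pi\{A^{l,\pi}u+J^\pi u\}$ for $\nu$-almost every $l$.

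Let $l_0\in E'$. By (2.5) and Theorem 4.1, almost surely,
$$\lim_{\rho\to0}\lim_{m\to\infty}U^{m,\rho}_t(x)=\mathcal U_t(x):=-e^{-\gamma x+(\zeta-\Lambda)t}\,\frac{u(\Phi_t,\ell_t)}{u(\Phi_0,l_0)}.$$
This field is a *forward utility* for the market with $m=\infty$ if $\mathcal U_t(X^\pi_t)$ is a supermartingale for every strategy and a martingale for some strategy.

**Theorem 4.2.** *Each of the following is equivalent to $\zeta\ge\zeta_c$:*

*(i) the ergodic BSDEs have a stationary solution;*

*(ii) $\mathcal U$ is a forward utility.*

*If $\zeta<\zeta_c$, the limiting strategy $\pi^*$ satisfies $\mathbb E[\mathcal U_t(X_t^{\pi^*})]>\mathcal U_0(X_0)$ for every $t>0$.*

*Proof.* See Appendix C.3. ∎

### 4.3 Joint Limits

For $\zeta>\zeta_c$, let $z:(\lambda^*,\Lambda(\zeta))\to(\zeta_c,\zeta)$ be the inverse of $\Lambda$, and put
$$\tau(y)=\int_{\lambda^*}^y\frac{dy'}{\log(\zeta/z(y'))},\qquad\lambda^*\le y<\Lambda(\zeta).$$

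**Theorem 4.3.** *(i) Suppose that Assumption 3.1 holds. Then $a_k\downarrow a(\zeta)$ for every $\zeta>0$. If $\zeta<\zeta_c$, all the limits in Theorem 4.1(i) hold with $k$ in place of $\infty$, as $(\rho,k)\to(0,\infty)$ in any manner.*

*(ii) Let $\zeta>\zeta_c$. If $\rho\to0$ and $\rho k\to s\in[0,\infty]$, then*
$$\Lambda_k^\rho\to\sup\{y:\tau(y)\le s\}.$$
*If $s>0$, then for each $(\phi,l)$ the densities $dQ^\rho_k(\phi,l;\cdot)/d\nu$ remain uniformly bounded.*

*Proof.* See Appendix C.4. ∎

### 4.4 Examples

**Example 4.1.** Suppose that $\mu$ and $\sigma$ do not depend on $\phi$, so that $\lambda(l)=\min_\pi c^\pi(l)$. If $\beta(l^*)=0$, Theorem 3.1(i) shows that the limiting strategy before the last default is the default-free one, however large the other price jumps are.

If $\beta\equiv0$, then $u=\zeta/(\Lambda-\lambda)$, and we recover the house-of-cards formulas $\zeta_c=1/I$ and $a=(1-\zeta I)^+$. Under Assumption 3.1, recursion (3.1) gives $1/a_k=\sum_{j=0}^k(\zeta I)^j$.

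**Example 4.2.** Here the loss affects the diffusion dynamics only through the factor drift, as in [5, Section 5]. Let $d=2$, $N=1$, $\sigma=(0,1)$ and $\Gamma_l=\mathrm{id}$, and let $\kappa$ be a positive multiple of the identity. Let $\mu=\mu(\phi_1)$, with $\mu$ and $\mu'$ positive, bounded and continuous. Take $\Pi=[0,\sup\mu/\gamma]$ and $g(\phi,l)=-C_g(\phi-(G(l),0))$, where $G$ is continuous and has a unique minimizer.

By uniqueness, $\psi_l$ depends only on $\phi_1$. Put $\tilde\psi_l=\psi_l(\cdot+G(l))$. Identity (A.2) gives
$$\lambda(l)-\lambda(l')=\mathcal L\log(\tilde\psi_l/\tilde\psi_{l'})+\tfrac12\big(\mu^2(\cdot+G(l'))-\mu^2(\cdot+G(l))\big).$$
Averaging over a long time with Lemma A.1(i)–(ii) yields $\lambda^*-\lambda\asymp G-\min G$. Two cases follow.

- Let $E=[0,1]$ and $G(l)=-l$, and let $\nu$ be the $\mathrm{Beta}(p,q)$ law. Then $\zeta_c>0$ if and only if $q>1$.
- Let $\nu$ be uniform on $[0,1]^p$, and let $G$ be smooth with a nondegenerate interior minimum. Then $\zeta_c>0$ if and only if $p\ge3$.

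In both cases, Assumption 3.1 holds whenever $I<\infty$.

*Remark 4.1.* With $m=\zeta=|\kappa|=1$ and $C_g$ large, Example 4.2 satisfies Assumptions 5.1–5.5 of [5]. Uniformly bounded densities cannot converge to an atom at a $\nu$-null point. Hence the $\rho$-uniform upper bound on $Y^{n+1}-Y^n$ in [5, Proposition 5.1] fails in this example. Its proof treats $Y^n$ as a function of the factor alone, whereas a loss-dependent drift makes $Y^n$ depend on the loss too. What remains true in our model is the integrated bound $J^\pi u^\rho_{k-1}\le Cu^\rho_k$. We use no result from [5, Section 5].

## 5 Concluding Remarks

In the model studied here, a small discount rate can lead the forward investor to assign a positive rate to one loss of probability zero. When $I<\infty$ and defaults are rare, this persists with an unlimited number of defaults, and the ergodic limit loses the supermartingale property.

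We have not treated several maximizers of $\lambda$, factor-dependent price jumps, or joint limits at $\zeta=\zeta_c$. For $2\le k<\infty$, the case where $I<\infty$ but Assumption 3.1 fails is also left open. On the scale $k\sim1/\rho$ with $\zeta>\zeta_c$, we prove convergence of the growth rate and boundedness of the densities, but not convergence of the kernels.

## Appendix A: Proofs of Section 2

We often omit the superscript $\rho$. We write $\chi(\phi)=\sqrt{1+|\phi|^2}$, and $B_R$ is the closed ball of radius $R$ about the origin.

### A.1 Auxiliary Results

A *perturbed generator* is an operator $\mathcal L=\mathcal L_0+\tilde b\cdot\nabla$ with $\tilde b$ bounded and Borel. Its diffusion $\Xi$ is constructed by Girsanov's theorem. If $u,\tilde u$ are regular, $h=\tilde u/u$, and $\pi$ is a Borel feedback, then
$$A^{l,\pi}\tilde u=hA^{l,\pi}u+u\,\mathcal Lh,\qquad\tilde b=b^\pi+\kappa\kappa^\top\nabla\log u,\tag{A.1}$$
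$$\frac{A^{l,\pi}\tilde u}{\tilde u}-\frac{A^{l,\pi}u}{u}=\mathcal L\log h,\qquad\tilde b=b^\pi+\tfrac12\kappa\kappa^\top\nabla\log(u\tilde u).\tag{A.2}$$

**Lemma A.1.** *Let $\theta,R,D>0$. The constants below depend on $\tilde b$ only through a bound on $|\tilde b|$.*

*(i) $\mathbb E_\phi e^{\theta|\Xi_t|}\le C$ for $\phi\in B_R$ and $t\ge0$.*

*(ii) For each open ball $O$, $\mathbb P_\phi(\Xi_t\in O)\ge1/C$ for $\phi\in B_R$ and $t\ge1$.*

*(iii) Let $h\in C^2$ grow at most exponentially, with $\mathcal Lh\ge0$ on $\{h>h_0\}$. Then $h\le h_0$, or $h$ is constant. If $\mathcal Lh>0$ on $\{h>h_0\}$, then $h\le h_0$.*

*(iv) Let $F\ge0$ be continuous and not identically zero. If $0<\varepsilon\le D$ and $0\le\xi\in C^2$ satisfies $\mathcal L\xi\le\varepsilon(De^{\theta|\phi|}\xi-F)$, then $\xi\ge1/C$ on $B_R$, with $C$ independent of $\varepsilon$ and $\xi$.*

*Proof.* Let $V=e^{\theta\chi}$. By dissipativity, $\mathcal LV/V\to-\infty$ as $|\phi|\to\infty$, uniformly over drifts $\tilde b$ with a given bound. Hence $\mathcal LV\le C-V$, which gives (i).

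By (i), $\Xi_{t-1}$ lies in a fixed ball with probability at least $1/2$. From that ball, the nondegenerate diffusion with generator $\mathcal L_0$ is in $O$ at time $1$ with probability bounded below. Girsanov's theorem and the Cauchy–Schwarz inequality transfer this bound to $\Xi$. This proves (ii).

For (iii), choose $\theta$ with $h=o(V)$, and $R$ with $\mathcal LV<0$ outside $B_R$. Let $M=\max(h_0,\max_{B_R}h)$. For $\varepsilon>0$, a positive maximum of $h-M-\varepsilon V$ would lie in $\{h>h_0\}\setminus B_R$, where $\mathcal L(h-\varepsilon V)>0$. This is impossible, so $h\le M$. If $M>h_0$, then $h$ attains its supremum, and Hopf's strong maximum principle makes it constant.

For (iv), choose a ball $O$ on which $F$ is bounded away from zero. Itô's formula, Jensen's inequality conditional on $\{\Xi_t\in O\}$, and (i)–(ii) give
$$\xi(\phi)\ge\frac\varepsilon C\int_1^\infty\mathbb E_\phi\Big[\mathbf 1_O(\Xi_t)\exp\Big(-\varepsilon D\int_0^te^{\theta|\Xi_s|}ds\Big)\Big]dt\ge\frac\varepsilon C\int_1^\infty e^{-C\varepsilon t}dt\ge\frac{e^{-CD}}{C^2}.\qquad∎$$

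We repeatedly use the scalar equation
$$(\Lambda+\rho\log u)\,u=\min_{\pi\in\Pi}\{A^{l,\pi}u+f^\pi\},\qquad\rho\ge0,\tag{A.3}$$
where $f^\pi(\phi)\ge0$ is locally Lipschitz in $(\phi,\pi)$. Consider regular solutions for which $\Lambda$, $\rho$, $u(0)$, $\nabla\log u$ and the local Lipschitz norms of $f$ are bounded. The interior $W^{2,p}$ and Schauder estimates [9, Theorems 9.11 and 6.2] make such a family precompact in $C^2_{\rm loc}$. We refer to this fact as *interior estimates*.

**Lemma A.2.** *Let $u,\tilde u$ be regular solutions of (A.3) with the same $\Lambda,\rho,l$ and with sources $f\ge\tilde f$. If $\rho>0$ or $f>0$, then $\tilde u\le u$.*

*Proof.* Let $\delta=\log(\tilde u/u)$, and let $\pi$ be a Borel minimizer for $u$. By (A.2), $\mathcal L\delta\ge\rho\delta+f^\pi/u-\tilde f^\pi/\tilde u>0$ on $\{\delta>0\}$. Apply Lemma A.1(iii). ∎

### A.2 Proof of Proposition 2.1

Let $B=\sup|b^\pi|$ and $C_0=\sup|c^\pi|$, and let $\kappa_0>0$ be the smallest eigenvalue of $\kappa\kappa^\top$. Define $\Psi$ by $\Psi(0)=0$ and
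$$\Psi'(r)=\frac{2C_0+1}{2\kappa_0}\int_0^\infty\exp\Big(\frac1{2\kappa_0}\int_0^s\big(2B-C_g(r+t)\big)dt\Big)ds.$$
Then $0<\Psi'\le K:=\Psi'(0)$ and $2\kappa_0\Psi''+(2B-C_gr)\Psi'=-2C_0-1$. We construct $u_k$ inductively, with
$$-C_0\le\rho\log u_k\le\zeta,\qquad\log u_k(\phi,l)-\log u_k(\phi',l)\le\Psi(|\phi-\phi'|).\tag{A.4}$$

*Step 1: Existence.* Put $f^\pi=J^\pi u_{k-1}$. The constant $e^{-C_0/\rho}$ is a subsolution of (2.2). Taking $\pi=0$ shows that $e^{\zeta/\rho}$ is a supersolution. On a ball, a uniformly elliptic semilinear Dirichlet problem, with a continuous nonlinearity of at most quadratic growth in the gradient, has a solution between an ordered subsolution and supersolution [1]. Exhausting $\mathbb R^d$ by balls, and using the $W^{2,p}$ and Schauder estimates, gives a $C^2$ solution between the two constants.

*Step 2: Gradient bound.* We use the doubling method of Ishii and Lions [12]; see [18] for unbounded drifts. Since $\Gamma_l$ is 1-Lipschitz, the induction hypothesis gives $f^\pi(\phi)\le e^{\Psi(|\phi-\phi'|)}f^\pi(\phi')$.

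Let $v=\log u_k(\cdot,l)$. If the second bound in (A.4) fails, then for all small $\varepsilon$ the function
$$v(\phi)-v(\phi')-\Psi(|\phi-\phi'|)-\varepsilon\chi(\phi)-\varepsilon\chi(\phi')$$
has a positive maximum. At the maximum point, put $r=|\phi-\phi'|>0$ and $e=(\phi-\phi')/r$. Both gradients of $v$ equal $\Psi'(r)e+O(\varepsilon)$. The matrix
$$H=D^2(v-\varepsilon\chi)(\phi)-D^2(v+\varepsilon\chi)(\phi')$$
satisfies $H\le0$ and $e^\top He\le4\Psi''(r)$. Hence $\frac12\operatorname{tr}(\kappa\kappa^\top H)\le2\kappa_0\Psi''(r)$.

Moreover, $e^{-v(\phi)}f^\pi(\phi)\le e^{-v(\phi')}f^\pi(\phi')$ and $\mathcal L_0\chi\le C$. Divide (2.2) by $u_k$, use the minimizer at $\phi'$ at both points, and subtract. We obtain
$$0<\rho\big(v(\phi)-v(\phi')\big)\le2\kappa_0\Psi''+(2B-C_gr)\Psi'+2C_0+C\varepsilon=-1+C\varepsilon,$$
which is a contradiction.

*Step 3: Monotonicity.* Lemma A.2 and induction give $u_{k-1}\le u_k$. By interior estimates, the increasing limit $u_\infty$ solves (2.2) and satisfies (A.4). For every $k\le\infty$, continuity in $l$ follows from interior estimates and the uniqueness in Lemma A.2.

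*Step 4: The last bound.* Let $k\ge1$ and $S=\int u_{k-1}(\cdot,l)\,\nu(dl)$. The gradient bound and the boundedness of the jumps give $J^\pi u_{k-2}\le J^\pi u_{k-1}\asymp S$. Equation (2.2) then yields
$$\mathcal L_0u_{k-1}\ge-Cu_{k-1}-CS,\qquad\mathcal L_0u_k\le Cu_k-S/C.$$
Interior estimates allow us to integrate the first inequality in $l$, which gives $\mathcal L_0S\ge-CS$. Since $|\nabla\log S|\le K$, the function $\delta=\log(S/u_k(\cdot,l))$ satisfies $\mathcal L_0\delta\ge e^\delta/C-C$. Lemma A.1(iii) gives $e^\delta\le C^2$. ∎

### A.3 Proof of Lemma 2.1

By interior estimates, any limit point of $\big(\rho\log u_0(0,l),\,u_0(\cdot,l)/u_0(0,l)\big)$ as $\rho\to0$ is a solution, with gradient bound $K$.

Take two solutions with $\tilde\lambda\ge\lambda$. Identity (A.2), with the minimizer for $\psi$, gives $\mathcal L\log(\tilde\psi/\psi)\ge\tilde\lambda-\lambda\ge0$. By Lemma A.1(iii), the solutions coincide. Uniqueness and interior estimates give the continuity of $\lambda$.

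Let $\delta=\log(u_0/\psi_l)-\lambda(l)/\rho$. Using each of the two minimizers in (A.2), we find perturbed generators with
$$\mathcal L_1\delta\le\rho\delta+\rho\log\psi_l\le\mathcal L_2\delta.$$
Apply Itô's formula to $e^{-\rho t}\delta(\Xi_t)$ for each of them. Since $|\log\psi_l(\phi)|\le K|\phi|$, Lemma A.1(i) gives $|\delta(0)|\le C$. ∎

### A.4 Proof of Lemma 2.2

Let $w^\pi=J^\pi u_{k-1}/u_k(\cdot,l)$ and $\varepsilon=\zeta\langle u_{k-1}\rangle/u_k(0,l)$. The gradient bound gives
$$C^{-1}\varepsilon e^{-2K|\phi|}\le w^\pi(\phi)\le C\varepsilon e^{2K|\phi|},\tag{A.5}$$
with $C$ independent of $\zeta$. For $\delta=\log(u_k/u_0)$, identity (A.2) with the minimizers $\pi_1$ for $u_k$ and $\pi_2$ for $u_0$ gives
$$\mathcal L_1\delta+w^{\pi_1}\le\rho\delta\le\mathcal L_2\delta+w^{\pi_2}.$$
By Itô's formula, $\rho\delta(0)$ lies between the two averages $\int_0^\infty\rho e^{-\rho t}\,\mathbb E_0[w^{\pi_j}(\Xi^j_t)]\,dt$, $j=1,2$. Both are comparable to $\varepsilon$, by (A.5), Lemma A.1(i) and Jensen's inequality. ∎

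## Appendix B: Proofs of Section 3

### B.1 Auxiliary Results

By (2.6) and the full support of $\nu$, we have $\Lambda_0^\rho\to\lambda^*$. The inequality $x-y\le x\log(x/y)$ and (2.7) give
$$0\le(u_k-u_0)(0,l)\le\frac C\rho\langle u_{k-1}\rangle,\qquad\langle u_{k-1}\rangle\le\langle u_k\rangle\le\Big(1+\frac C\rho\Big)\langle u_{k-1}\rangle.\tag{B.1}$$

Put $r(l)=u_k(0,l)/\langle u_{k-1}\rangle$. By (2.6) and (2.7),
$$C_1^{-1}\zeta\le r(l)\big(\Lambda^\rho_{k-1}-\lambda(l)+\rho\log r(l)+O(\rho)\big)\le C_1\zeta.\tag{B.2}$$
The bracket equals $\rho\log(u_k/u_0)(0,l)$, which is at most $\zeta+C_0$. This gives the lower bound below, and the lower bound in turn gives the upper one:
$$\frac1C\le r(l)\le\frac C{(\Lambda^\rho_{k-1}-\lambda(l)-C\rho)^+}.\tag{B.3}$$
The constants are locally uniform in $\zeta>0$.

Now take sequences $\rho_i\to0$, $1\le k_i\le\infty$ and $\zeta_i\to\zeta>0$. With these parameters, set
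$$\hat u_i=\frac{u_{k_i}}{\langle u_{k_i-1}\rangle},\qquad f_i^\pi=\frac{J^\pi u_{k_i-1}}{\langle u_{k_i-1}\rangle},\qquad\Lambda_i=\Lambda^{\rho_i}_{k_i-1}.$$
The functions $\log f_i$ are equi-Lipschitz in $(\phi,\pi)$ and locally bounded. Along a subsequence, therefore, $f_i\to f>0$ locally uniformly and $\Lambda_i\to\Lambda\ge\lambda^*$.

**Lemma B.1.** *Along any such subsequence, the following hold.*

*(i) For $l\in E'$, $\hat u_i(\cdot,l)$ converges in $C^2_{\rm loc}$ to the unique regular solution $u(\cdot,l)$ of $\Lambda u=\min_\pi\{A^{l,\pi}u+f^\pi\}$, and $u(0,l)\asymp1/(\Lambda-\lambda(l))$. The functions $\hat u_i(0,\cdot)$ are uniformly bounded on compact subsets of $\{\lambda<\Lambda\}$.*

*(ii) If $\langle\hat u_i\rangle\to M<\infty$, then $\hat u_i\rightharpoonup(u,a)$ with $a=M-\langle u\rangle\ge0$, and $a(\Lambda-\lambda^*)=0$. If $\langle\hat u_i\rangle\to\infty$, then $\hat u_i/\langle\hat u_i\rangle\rightharpoonup(0,1)$.*

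*In addition, $u_0^\rho/\langle u_0^\rho\rangle\rightharpoonup(0,1)$ as $\rho\to0$.*

*Proof.* The function $\hat u_i(\cdot,l)$ solves (A.3) with data $\Lambda_i,\rho_i,f_i$. Part (i) follows from (B.2), (B.3), interior estimates and Lemma A.2.

If $\Lambda>\lambda^*$, the bound in (i) holds on all of $E$, and bounded convergence gives (ii) with $a=0$.

Suppose that $\Lambda=\lambda^*$, and let $l_i\to l^*$. If $\hat u_i(0,l_i)$ were bounded along a subsequence, the middle term of (B.2) would tend to zero. Hence $\hat u_i(0,l_i)\to\infty$. The function $\hat u_i(\cdot,l_i)/\hat u_i(0,l_i)$ therefore solves (A.3) with a bounded constant and with a source tending to zero. By interior estimates and Lemma 2.1, it converges locally uniformly to $\psi_*$.

Consequently, for each $\phi$ and $\varepsilon>0$, there is an open neighborhood $\mathcal N$ of $l^*$ such that
$$\Big|\frac{\hat u_i(\Gamma_l\phi,l)}{\hat u_i(0,l)}-\psi_*(\Gamma_{l^*}\phi)\Big|\le\varepsilon\qquad\text{for $l\in\mathcal N$ and all large $i$.}$$
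Outside $\mathcal N$, bounded convergence applies. If $\langle\hat u_i\rangle\to M$, then $\langle u\rangle\le M$ by Fatou's lemma, and
$$\int_{\mathcal N}\hat u_i(0,l)\,\nu(dl)\to a+\int_{\mathcal N}u(0,l)\,\nu(dl).$$
Shrinking $\mathcal N$ proves the first claim in (ii). If $\langle\hat u_i\rangle\to\infty$, the normalized mass outside $\mathcal N$ vanishes, which proves the second.

The same argument applies to $u_0$. Its source is zero, and its normalized mass outside $\mathcal N$ vanishes by (2.6). ∎

The next lemma shows that the entire atom comes from $u_0$.

**Lemma B.2.** *Under Assumption 3.1, as $\rho\to0$, uniformly over $1\le k\le\infty$ and Borel sets $\mathcal N\subset E$,*
$$\frac1{\langle u_{k-1}\rangle}\int_{\mathcal N}(u_k-u_0)(0,l)\,\nu(dl)\le C\int_{\mathcal N}\frac{\nu(dl)}{\lambda^*-\lambda(l)}+o(1).$$

*Proof.* By (2.6), $\langle u_{k-1}\rangle\ge\langle u_0\rangle\ge\rho^{\alpha'}e^{\lambda^*/\rho}/C$. Hence, for a sufficiently large $C'$ and $\varepsilon_\rho=C'\rho\log(1/\rho)$, the denominator in (B.3) is at least $\lambda^*-\lambda(l)-\varepsilon_\rho/2$.

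On $\{\lambda^*-\lambda>\varepsilon_\rho\}$, this gives $r(l)\le C/(\lambda^*-\lambda(l))$. By (B.1), the complement contributes at most $C\varepsilon_\rho^\alpha/\rho$, which tends to zero. ∎

### B.2 Proof of Theorem 3.1

By (B.1), $\Lambda_k^\rho\to\lambda^*$ for each finite $k$. Both parts are proved by induction, starting from $u_0/\langle u_0\rangle\rightharpoonup(0,1)$.

(i) Suppose that $u_{k-1}/\langle u_{k-1}\rangle\rightharpoonup(0,1)$. Then $f^\pi=J^\pi[0,1]$ in Lemma B.1, so $u_k/\langle u_{k-1}\rangle\to\bar u_1$ on $E'$. This gives the limit of $Q_k^\rho$.

If $I=\infty$, then $\langle\bar u_1\rangle=\infty$. Fatou's lemma gives $\langle u_k\rangle/\langle u_{k-1}\rangle\to\infty$. Hence $u_k/\langle u_k\rangle\rightharpoonup(0,1)$, and the induction continues.

(ii) Suppose that $u_{k-1}/\langle u_0\rangle\rightharpoonup(\bar u_{k-1},1)$ with $\langle\bar u_{k-1}\rangle<\infty$. By Lemma B.1(i) and homogeneity, $u_k/\langle u_0\rangle\to\bar u_k$ on $E'$, and $\langle\bar u_k\rangle<\infty$ because $I<\infty$.

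The functions $(u_k-u_0)(0,\cdot)/\langle u_0\rangle$ converge to $\bar u_k(0,\cdot)$ boundedly outside each neighborhood of $l^*$. By Lemma B.2, they carry no mass to $l^*$. Thus $\langle u_k\rangle/\langle u_0\rangle\to1+\langle\bar u_k\rangle$, and Lemma B.1(ii) gives $u_k/\langle u_0\rangle\rightharpoonup(\bar u_k,1)$. The limit of $Q^\rho_k$ follows from (2.3).

In both cases, the objective in (2.4) converges uniformly on $\Pi$ to a strictly convex function. The minimizers therefore converge. ∎

## Appendix C: Proofs of Section 4

### C.1 Comparison of Relaxed Solutions

In this subsection, constants may depend on the solutions considered.

**Lemma C.1.** *Every relaxed solution satisfies $\Lambda\ge\lambda^*$, $J^\pi[u,a]\le Cu$, and*
$$C^{-1}\zeta\le(\Lambda-\lambda(l))\,u(0,l)\le C\zeta,\qquad l\in E'.\tag{C.1}$$

*Proof.* Let $\delta=\log(u/\psi_l)$ and $w^\pi=J^\pi[u,a]/u$. As in Appendix A.4,
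$$\mathcal L_1\delta+w^{\pi_1}\le\Lambda-\lambda(l)\le\mathcal L_2\delta+w^{\pi_2}.$$
Estimate (A.5) holds with $\varepsilon=\zeta/u(0,l)$ and possibly a larger $K$. Apply Itô's formula on $[0,T]$, divide by $T$, and let $T\to\infty$. Lemma A.1(i) gives (C.1). Since $E'$ is dense, $\Lambda\ge\lambda^*$.

For the remaining bound, repeat Step 4 of Appendix A.2 with $S=\int u(\cdot,l)\,\nu(dl)+a\psi_*$. We have $J^\pi[u,a]\asymp S$ and $\mathcal L_0\psi_*\ge-C\psi_*$. Differentiation under the integral is justified by the interior estimate $\|u(\cdot,l)\|_{C^2(B_R)}\le C_R(1+u(0,l))$. ∎

**Proposition C.1.** *Let $(\Lambda,u,a)$ and $(\tilde\Lambda,\tilde u,\tilde a)$ be relaxed solutions for rates $\zeta\ge\tilde\zeta$, with $\Lambda\le\tilde\Lambda$. Suppose that $a>0$ or $\tilde a=0$. Then one of the following holds:*

1. *$a,\tilde a>0$ and $\tilde u/\tilde a\le u/a$;*
2. *$a=\tilde a=0$, $\zeta=\tilde\zeta$, $\Lambda=\tilde\Lambda$ and $u=\tilde u$.*

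*Proof.* Let $K'$ bound the gradients of $\log u$, $\log\tilde u$ and $\log\psi_*$. Put $h=\tilde u/u$. By (C.1), $h\le Ce^{2K'|\phi|}$. Put $h_*=\tilde a/a$ if $a>0$ and $h_*=0$ otherwise, so that $\tilde a=h_*a$.

For $l\in E'$, let $\pi$ be the minimizer for $u(\cdot,l)$, and put $w=J^\pi[u,a]/u$. Lemma C.1 bounds $w$ by a constant $\bar w$. Write $\tilde J$ for $J$ with rate $\tilde\zeta$. By (A.1),
$$\mathcal Lh-wh+\frac{\tilde J^\pi[\tilde u,\tilde a]}u\ge(\tilde\Lambda-\Lambda)h\ge0.\tag{C.2}$$
The drift perturbation in $\mathcal L$ is bounded uniformly in $l$.

*Step 1: Localization in the factor.* Let $V=e^{\theta\chi}$ with $\theta>2K'$, and choose $C_2$ with $V(\Gamma_{l'}\phi)\le C_2V(\phi)$. Choose $R$ such that $\mathcal LV+2\bar wC_2V<0$ outside $B_R$, for every $l$. We claim that
$$h\le M_0:=\max\Big(h_*,\ \sup_{B_R\times E'}h\Big).$$

Otherwise, $\eta=\sup(h-M_0)/V$ is positive and finite. Choose $l$ such that $\eta_l=\sup_\phi(h(\phi,l)-M_0)/V(\phi)>\eta/2$. This supremum is attained at some $\phi\notin B_R$. At that point,
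$$\mathcal Lh\le\eta_l\mathcal LV,\qquad h\ge M_0,\qquad\tilde J^\pi[\tilde u,\tilde a]/u\le w\,(M_0+\eta C_2V).$$
The left side of (C.2) is then at most $\eta_l(\mathcal LV+2\bar wC_2V)<0$. This contradiction proves the claim.

*Step 2: A lower bound uniform in the loss.* Let $M=\sup h>0$. If $M\le h_*$, alternative 1 holds. Suppose that $M>h_*$. By Step 1, $\xi=M-h\ge0$ has infimum zero on $B_R\times E'$.

Put $D^\pi=MJ^\pi[u,a]-\tilde J^\pi[\tilde u,\tilde a]$. This is the integral of $e^{-\gamma\pi\cdot\beta}$ against the nonnegative measure $\zeta M\mathsf m[u,a]-\tilde\zeta\mathsf m[\tilde u,\tilde a]$. Hence $D^\pi\asymp D^0$, and $D^0$ is a continuous function of $\phi$ that does not depend on $l$. By (C.2),
$$\mathcal L\xi\le w\xi-D^\pi/u-(\tilde\Lambda-\Lambda)h.\tag{C.3}$$

Let $\varepsilon=1/u(0,l)$, which is bounded in $l$ by (C.1). Then
$$\mathcal L\xi\le\varepsilon\big(Ce^{2K'|\phi|}\xi-C^{-1}e^{-K'|\phi|}D^0\big).$$
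If $D^0\not\equiv0$, Lemma A.1(iv) bounds $\xi$ away from zero on $B_R\times E'$, which is a contradiction. The measure above therefore vanishes for every $\phi$.

*Step 3: Conclusion.* Its atom vanishes, so $(\zeta M-\tilde\zeta h_*)a=0$. Hence $a=\tilde a=0$.

Its density vanishes, so $\zeta M=\tilde\zeta h(\Gamma_l0,l)$ for $\nu$-almost every $l$. Hence $\zeta=\tilde\zeta$, and $\xi(\cdot,l)$ has a zero for such $l$. At that zero $\mathcal L\xi\ge0$, and (C.3) gives $\Lambda=\tilde\Lambda$.

For every $l\in E'$, the functions $Mu(\cdot,l)$ and $\tilde u(\cdot,l)$ now solve the same equation (A.3). They coincide by Lemma A.2, and the normalization gives $M=1$. ∎

Both proofs remain valid when $E'$ is replaced by any Borel subset of full $\nu$-measure.

### C.2 Proof of Theorem 4.1

*Uniqueness.* Take two relaxed solutions for the same rate. Label them so that $\Lambda\le\tilde\Lambda$, and so that $\tilde a\le a$ in case of equality. If $\Lambda<\tilde\Lambda$, then $\tilde\Lambda>\lambda^*$ and $\tilde a=0$. Proposition C.1 therefore applies in every case.

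Under alternative 2, the solutions coincide. Under alternative 1, both constants equal $\lambda^*$, and we may exchange the two solutions. This gives $\tilde u/\tilde a=u/a$, and the normalization gives $\tilde a=a$.

*Existence and convergence.* Apply Lemma B.1 with $k_i=\infty$. Then $\langle\hat u_i\rangle=1$ and $f_i^\pi=J^\pi\hat u_i$, so $f^\pi=J^\pi[u,a]$. Every subsequential limit is thus a relaxed solution, and uniqueness gives convergence of the whole family. The kernels and strategies converge as in Appendix B.2. By (B.2), estimate (C.1) holds with $C=C_1$.

*Continuity in the rate.* Let $\zeta_i\to\zeta>0$, and fix $l\in E'$. Choose $\rho_i\to0$ so that $\Lambda_i$ and $\hat u_i(0,l)$ are within $1/i$ of their limits for the rate $\zeta_i$. Lemma B.1 and uniqueness show that $\Lambda$ and $u(0,l)$ are continuous in $\zeta$. If $I<\infty$, then $a=1-\langle u\rangle$ is also continuous, by (C.1) and dominated convergence.

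*The threshold.* By (C.1), $a(\zeta)>0$ implies $\zeta I<C_1$, and $a(\zeta)=0$ implies $C_1\zeta I\ge1$. Thus $\zeta_c=\inf\{\zeta>0:a(\zeta)=0\}$ satisfies the stated bounds.

Let $\tilde\zeta<\zeta$ with $a(\tilde\zeta)=0$. Neither alternative of Proposition C.1 can hold, so $\Lambda(\zeta)>\Lambda(\tilde\zeta)\ge\lambda^*$, and hence $a(\zeta)=0$. This proves the two equivalences for $\zeta\ne\zeta_c$, and the strict monotonicity.

If $\zeta_c>0$, then $I<\infty$, and continuity gives $\Lambda(\zeta_c)=\lambda^*$ and $a(\zeta_c)=0$. If $\zeta_c=0$, then (C.1) and $\langle u\rangle=1$ give $\Lambda(\zeta)-\lambda^*\le C_1\zeta\to0$. ∎

### C.3 Proof of Theorem 4.2

(i) If $\zeta\ge\zeta_c$, then $a=0$, and $y=\gamma^{-1}\log u$ is a stationary solution.

Conversely, a stationary solution has $\langle e^{\gamma y}\rangle<\infty$, because its jump term is finite. After normalization, it satisfies (4.1) with $a=0$ on a set of full measure. The uniqueness proof applies on that set, so $a(\zeta)=0$.

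(ii) Let $P_t=-\mathcal U_t(X_t^\pi)>0$. For $T<\infty$,
$$\sup_{t\le T}P_t\le C\exp\Big(\gamma\sup_{t\le T}|X^\pi_t|+K\sup_{t\le T}|\Phi_t|\Big)\sum_{n=0}^{n_T}u(0,L_n).$$
Conditionally on all default times and losses, $W$ is still a Brownian motion. By the boundedness of the coefficients and jumps, and Grönwall's inequality for $g_0$, the exponential factor has conditional expectation at most $C_Te^{C_Tn_T}$. Since $\langle u\rangle<\infty$, the supremum is integrable.

By Itô's formula, $P$ is a local martingale plus
$$\int_0^tP_s\,\frac{A^{\ell_s,\pi_s}u+J^{\pi_s}u-\Lambda u}{u}(\Phi_s,\ell_s)\,ds.$$
If $a=0$, the integrand is nonnegative, and it vanishes for the minimizing feedback $\pi^*$. Thus $\mathcal U$ is a forward utility.

If $a>0$, the numerator under $\pi^*$ equals $-J^{\pi^*}[0,a]<0$. Then $\mathbb E[P_t]<P_0$ for every $t>0$, so $\mathcal U_t(X^{\pi^*}_t)$ is not a supermartingale. ∎

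### C.4 Proof of Theorem 4.3

**Part (i).** Lemma B.2 with $k=\infty$ gives $\langle u_\infty-u_0\rangle/\langle u_\infty\rangle\to\langle u\rangle$, as in Appendix B.2. Thus $\langle u_0\rangle/\langle u_\infty\rangle\to a$. Since $\langle u_0\rangle/\langle u_k\rangle\to a_k$, monotonicity in $k$ shows that $a_k$ decreases to some $a_\infty\ge a$.

If $a_\infty=0$, then $a=0$. If $a_\infty>0$, then $\langle\bar u_k\rangle$ is bounded, and Lemma B.1(i) gives $\bar u_k(0,l)\le C/(\lambda^*-\lambda(l))$. The increasing limit $\bar u_\infty$ exists, and $(\lambda^*,a_\infty\bar u_\infty,a_\infty)$ is a relaxed solution. By uniqueness, $a_\infty=a$ and $u=a\bar u_\infty$.

Now let $\zeta<\zeta_c$, $\rho_i\to0$ and $k_i\to\infty$. For fixed $k$ and large $i$,
$$u_k\le u_{k_i-1}\le u_{k_i}\le u_\infty.$$
Divide by $\langle u_0\rangle$, apply $\langle\cdot\rangle$ and $J^\pi$, and let first $i\to\infty$ and then $k\to\infty$. In the notation of Lemma B.1, this gives $\langle\hat u_i\rangle\to1$, $f_i^\pi\to J^\pi[u,a]$ and $\Lambda_i\to\lambda^*$. That lemma yields $u_{k_i}/\langle u_{k_i}\rangle\rightharpoonup(u,a)$. The same holds for $k_i-1$, so the kernels and strategies converge.

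**Part (ii).** All terms $o(\cdot)$ below refer to $\rho\to0$ and are uniform in $j,k,l$.

*Step 1: A rough bound.* By (B.1), (B.3) and (2.6), for $1\le k\le\infty$,
$$|\log u_k(\phi,l)-\Lambda_k^\rho/\rho|\le o(1/\rho)+K|\phi|,\qquad0\le\Lambda^\rho_k-\Lambda^\rho_{k-1}\le o(1).\tag{C.4}$$

Fix $z\in(\zeta_c,\zeta)$ and put $p=\log(\zeta/z)>0$. Let $u^z$ be the function $u^\rho_\infty$ for the rate $z$. By Theorem 4.1, it satisfies the first bound in (C.4) with $\Lambda(z)$ in place of $\Lambda_k^\rho$.

*Step 2: Comparison with $u^z$.* For finite $k\ge j\ge1$, we claim that
$$\begin{aligned}\Lambda_k^\rho&\le\Lambda_j^\rho+\rho(k-j)p+o(1)&&\text{if }\Lambda_j^\rho\ge\Lambda(z),\\ \Lambda_k^\rho&\ge\Lambda_j^\rho+\rho(k-j)p-o(1)&&\text{if }\Lambda_j^\rho+\rho(k-j)p\le\Lambda(z).\end{aligned}\tag{C.5}$$

Put $F_k=\Lambda_j^\rho+\rho(k-j)p-\Lambda(z)$ and $\delta_k=\log(u_k/u^z)-F_k/\rho$. Let $q$ and $q^z$ be the $\nu$-densities of the implied kernels of $u_k$ and $u^z$. The choice of $p$ gives
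$$\log q-\log q^z=\delta_{k-1}(\Gamma_{l'}\phi,l')-\delta_k(\phi,l).$$
Write $q-q^z=\hat q\,(\log q-\log q^z)$, with $0\le\hat q\le q+q^z$. Using the minimizer for $u^z$ in (A.2), we get
$$\rho\delta_k+F_k\le\mathcal L\delta_k+\int_E\big(\delta_{k-1}(\Gamma_{l'}\phi,l')-\delta_k(\phi,l)\big)\,\hat Q(dl'),\tag{C.6}$$
where $\hat Q=e^{-\gamma\pi\cdot\beta}\hat q\,\nu$. By Proposition 2.1, the mass of $\hat Q$ is at most $C$. The minimizer for $u_k$ gives the reverse inequality, with another $\mathcal L$ and $\hat Q$.

By (C.4), we can choose $\eta_\rho=o(1/\rho)$, with $\eta_\rho\ge0$, and a large constant $C_3$ such that
$$\Theta(\phi)=\eta_\rho+\sqrt\rho\,(|\phi|^2+C_3/\rho)$$
satisfies $|\delta_j|\le\Theta$. Dissipativity and the boundedness of the jumps give, after enlarging $C_3$,
$$\mathcal L\Theta+\int_E\big(\Theta(\Gamma_{l'}\phi)-\Theta(\phi)\big)\hat Q(dl')\le C\sqrt\rho\le\rho\Theta.$$

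Suppose that $F_k\ge0$ and $\delta_{k-1}\le\Theta$. At a positive maximum of $\delta_k(\cdot,l)-\Theta$, inequality (C.6) would give $\rho\delta_k\le\rho\Theta$, which is impossible. Hence $\delta_k\le\Theta$. In the same way, $F_k\le0$ and $\delta_{k-1}\ge-\Theta$ imply $\delta_k\ge-\Theta$.

Since $F_k$ increases with $k$ and $\rho\Theta(0)=o(1)$, induction and (C.4) prove (C.5).

*Step 3: Passage times.* For $\lambda^*<y<\Lambda(\zeta)$, let $\tau_\rho(y)=\rho\min\{k\ge1:\Lambda_k^\rho\ge y\}$. This is finite for small $\rho$, and the overshoot is $o(1)$ by (C.4).

Take $\lambda^*<y'<y''<\Lambda(\zeta)$. Use the first line of (C.5) with $z=z(y')$, and the second with $z\downarrow z(y'')$. This gives
$$\frac{y''-y'}{\log(\zeta/z(y'))}-o(1)\le\tau_\rho(y'')-\tau_\rho(y')\le\frac{y''-y'}{\log(\zeta/z(y''))}+o(1).$$
Since $\Lambda_1^\rho\to\lambda^*$, the second line with $j=1$ also gives
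$$\limsup_{\rho\to0}\tau_\rho(y')\le\frac{y'-\lambda^*}{\log(\zeta/z(y'))},$$
which tends to zero as $y'\downarrow\lambda^*$. Riemann sums now show that $\tau_\rho(y)\to\tau(y)$.

The function $\tau$ is continuous and strictly increasing. Moreover, $\Lambda_k^\rho$ increases in $k$ from $\Lambda_0^\rho\to\lambda^*$ to $\Lambda_\infty^\rho\to\Lambda(\zeta)$. The stated limit of $\Lambda_k^\rho$ follows.

If $s>0$, this limit exceeds $\lambda^*$. Then (B.3) gives $u_{k-1}(0,l')\le C\langle u_{k-2}\rangle$ for all $l'\in E$, and $u_k(0,l)\ge\langle u_{k-2}\rangle/C$. Together with the gradient bound, these inequalities bound the density in (2.3). ∎
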